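# Sharp Guarantees for Every Convex Loss: A Half-Angle Law for One-Bit Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Pedarsani and Thrampoulidis bounded the best correlation that a convex loss can achieve from Gaussian one-bit measurements. We ask for the worst, and characterize it exactly for every link function and every sampling ratio $\delta>1$. No convex loss falls below one sixth of the correlation of least-squares. For large $\delta$, the sharp comparison is a half-angle law: uniformly over links, the arcsine of the correlation of every convex estimator is asymptotically at least half that of least-squares. Equality is approached at every signal strength. In particular, for a fixed link, all convex estimators end up within $45^\circ$ of the line through the signal, and this angle is optimal. For signed and probit measurements, we identify the worst estimator at every $\delta$ as a linear program. With random sign flips, the worst squared error is asymptotic to $1/\log\delta$, whatever the flip probability.

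## I. Introduction

### A. Motivation

A signal $\mathbf x_0\in\mathbb R^n$ is commonly estimated from one-bit measurements $y_i$ by solving
$$\widehat{\mathbf x}_\ell\in\arg\min_{\mathbf x}\sum_{i=1}^m\ell(y_i\mathbf a_i^T\mathbf x)\tag{1}$$
with a convex loss $\ell$. For Gaussian $\mathbf a_i$ and $m/n\to\delta$, the paper [1] computes the limiting correlation of $\widehat{\mathbf x}_\ell$ with $\mathbf x_0$. It plots the curves of least-squares (LS), least-absolute deviations (LAD) and the hinge-loss beneath a loss-independent ceiling.

Is there also a floor? The question matters because the loss is usually chosen without knowing how the bits were generated. A floor limits what a wrong choice can cost. Classical asymptotics provide none, since the asymptotic variance is unbounded over convex losses. We show that in high dimensions convexity alone provides one.

### B. Contributions

Let $\rho_{\min}$ be the infimum of the limiting correlation over convex losses, and let $\rho_{\rm LS}$ be the value for LS. We reduce $\rho_{\min}$ to a variational problem on the real line and prove that $\rho_{\min}\ge\rho_{\rm LS}/6$ for all links and all $\delta>1$. Our main result is the sharp inequality
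$$\arcsin\rho_{\min}\ \ge\ \tfrac12\arcsin\rho_{\rm LS}-o(1),\qquad\delta\to\infty,$$
which is uniform over links.

The difficulty is that the margins $y_i\mathbf a_i^T\mathbf x_0$ are not Gaussian. Their density can vanish on long intervals, and these gaps produce the factor $1/2$. We control them through a single-crossing lemma for all random variables whose absolute value is half-normal. We then sharpen the results for monotone links, including the measurement model of [1].

### C. Prior work

*(a) Sharp asymptotics and best losses.* The closest works are [1] and its sequel [2], which improves the ceiling and attains it for several links. Optimal losses are also studied in [3] for linear regression and in [4] for regularized classification. We borrow from [3] the device of optimizing over the Moreau envelope instead of the loss. Koriyama and Bellec [5] determine when the asymptotic equations are solvable for a broad class of losses. None of these works bounds the worst loss.

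*(b) Misspecified losses.* In fixed dimension, Li and Duan [6] showed that a convex loss recovers the direction of the signal under an unknown link. Genzel [7] gives high-dimensional bounds under restricted strong convexity, with constants that depend on the loss. Without distributional assumptions, convex losses can fail completely [8].

*(c) Gaussian smoothing.* The angle $45^\circ$ is the point where the margin and an independent Gaussian noise have equal scale. The same threshold governs log-Sobolev inequalities for Gaussian convolutions of subgaussian laws [9]. Our extremal links are similar in spirit to the counterexamples there, which place small masses far from the origin.

### D. Organization and notation

Section II fixes the model, Section III states the general results, and Section IV treats special links. The longer proofs are in the Appendix. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Throughout,
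$$\kappa=1/\delta,\qquad \bar\rho=\sqrt{1-\rho^2}.$$

## II. Problem statement

Let $\|\mathbf x_0\|_2=1$ and let the $\mathbf a_i$ be IID $\mathcal N(0,I_n)$. A *link* is a measurable $f:\mathbb R\to[0,1]$. Independently over $i$, we observe $y_i=1$ with probability $f(\mathbf a_i^T\mathbf x_0)$, and $y_i=-1$ otherwise. Performance is measured by the correlation $|\langle\widehat{\mathbf x},\mathbf x_0\rangle|/\|\widehat{\mathbf x}\|_2$, as $m,n\to\infty$ with $m/n\to\delta>1$.

The margin $Z=y_1\mathbf a_1^T\mathbf x_0$ has density $2q\varphi$, where
$$q(s)=\tfrac12\big(f(s)+1-f(-s)\big),\qquad q(s)+q(-s)=1.$$
Thus $|Z|$ is half-normal. Every such $q$ occurs, by taking $f=q$.

Put $b=\mathbb E Z$. We always assume $b\ne0$, which says that LS has positive correlation. After negating all labels if necessary, $0<b\le\sqrt{2/\pi}$.

## III. Main results

### A. A system of equations

Let $G\sim\mathcal N(0,1)$ be independent of $Z$. The derivative of the Moreau envelope of $\ell$ is $\mathcal M'(w;\lambda)=(w-\mathrm{prox}_\ell(w;\lambda))/\lambda$. With $W=\mu Z+\alpha G$, consider the following equations in $\mu\in\mathbb R$ and $\alpha,\lambda>0$:
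$$\mathbb E[Z\mathcal M'(W;\lambda)]=0,\qquad \lambda^2\delta\,\mathbb E[\mathcal M'(W;\lambda)^2]=\alpha^2,\qquad \lambda\delta\,\mathbb E[G\mathcal M'(W;\lambda)]=\alpha.\tag{2}$$

Call a convex $\ell:\mathbb R\to\mathbb R$ *regular* if the minimizers of (1) are bounded and (2) has a unique solution, with $\mu\ne0$. By [1, Thm. III.1], stated for general links in [2, Thm. 2.1], the correlation of a regular loss converges to
$$\rho_\ell=|\mu|/\sqrt{\mu^2+\alpha^2}.$$
Statements about all convex losses refer to this class. It carries no smoothness or curvature requirement. Define
$$\rho_{\min}=\inf_{\ell\text{ regular}}\rho_\ell,\qquad\theta_{\min}=\arcsin\rho_{\min},\qquad\theta_{\rm LS}=\arcsin\rho_{\rm LS}.$$

For $\rho\in(0,1)$, let $X=\rho Z+\bar\rho G$. Let $\mathcal H_\rho$ be the set of nondecreasing 1-Lipschitz functions $h$ with $\mathbb E h'(X)=\kappa$. Inside expectations, $h$ stands for $h(X)$.

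Given a solution of (2), put $\tau=\mathrm{sign}(\mu)\sqrt{\mu^2+\alpha^2}$ and $h(x)=\lambda\mathcal M'(\tau x;\lambda)/\tau$. Proximal maps are nondecreasing and 1-Lipschitz. Gaussian integration by parts therefore turns (2) into
$$h\in\mathcal H_\rho,\qquad\mathbb E[Zh]=0,\qquad\mathbb E h^2=\kappa\bar\rho^2,\tag{3}$$
with $\rho=\rho_\ell$. The middle equation only fixes the additive constant in $h$, through $\mathbb Eh=-\mathrm{Cov}(Z,h)/b$. When it holds, $\mathbb Eh^2$ equals
$$\Psi_\rho(h):=\mathrm{Var}(h)+\mathrm{Cov}(Z,h)^2/b^2 .$$
LS corresponds to $h'\equiv\kappa$, for which $\Psi_\rho=\kappa^2\big(\bar\rho^2+\rho^2(1-b^2)/b^2\big)$. This recovers the known formula
$$\tan^2\theta_{\rm LS}=(\delta-1)\,b^2/(1-b^2).\tag{4}$$

### B. Asymptotic prediction for the worst loss

Let $M(\rho)=\max_{h\in\mathcal H_\rho}\Psi_\rho(h)$. The maximum exists by Arzelà–Ascoli, since $\mathbb Eh'=\mathbb E[Gh]/\bar\rho$.

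**Theorem III.1 (Worst correlation).** *For every link and every $\delta>1$,*
$$\rho_{\min}=\inf\{\rho\in(0,1):M(\rho)\ge\kappa\bar\rho^2\}.\tag{5}$$
*If the inequality in (5) holds at some $\rho$, it holds strictly at every larger one. Every value in $(\rho_{\min},\rho_{\rm LS}]$ is attained by a regular, strongly convex loss with Lipschitz derivative.*

*Proof.* Let $\rho_*$ be the right side of (5). By (3), $\rho_{\min}\ge\rho_*$.

Suppose that $h\in\mathcal H_\rho$, $\mathbb E[Zh]=0$ and $\mathbb Eh^2\ge\kappa\bar\rho^2$. Let $\rho_1>\rho$, and put
$$\sigma=\bar\rho/\rho,\quad\sigma_1=\bar\rho_1/\rho_1,\quad H(w)=h(\rho w)/\rho,\quad H_1(w)=\mathbb E H\big(w+\sqrt{\sigma^2-\sigma_1^2}\,G\big).$$
With $W_1=Z+\sigma_1G$, we have $\mathbb E[ZH_1(W_1)]=0$ and $\mathbb EH_1'(W_1)=\kappa$. The Gaussian Poincaré inequality and $H'^2\le H'$ give
$$\mathbb EH_1(W_1)^2>\kappa\sigma^2-\kappa(\sigma^2-\sigma_1^2)=\kappa\sigma_1^2 .$$
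The inequality is strict because equality would force $H'\equiv0$ or $H'\equiv1$. Rescaling $H_1$ proves the second assertion.

Now let $\rho\in(\rho_*,\rho_{\rm LS})$. Some element of $\mathcal H_\rho$ has $\Psi_\rho>\kappa\bar\rho^2$, while $x\mapsto\kappa x$ has $\Psi_\rho<\kappa\bar\rho^2$. A proper convex combination $h$, suitably shifted, satisfies (3) and $c\le h'\le1-c$ for some $c>0$. Define $\ell$ by $\ell'=h\circ(\mathrm{id}-h)^{-1}$. Then $\ell$ is strongly convex with Lipschitz derivative, and $(\rho,\bar\rho,1)$ solves (2). The minimizer of (1) stays bounded because $\delta>1$.

It remains to check uniqueness in (2). For two solutions, write
$$W_i=\mu_iZ+\alpha_iG=P_i+\lambda_i\psi_i,\qquad\psi_i=\ell'(P_i).$$
By (2) and Cauchy–Schwarz,
$$\mathbb E[P_i\psi_j]=\kappa\alpha_i\alpha_j/\lambda_j-\lambda_i\mathbb E[\psi_i\psi_j]\ge0,$$
with equality for $i=j$. Hence $\mathbb E[(P_1-P_2)(\psi_1-\psi_2)]\le0$, so $P_1=P_2$ and $\psi_1=\psi_2$.

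It follows that $\alpha_1/\lambda_1=\alpha_2/\lambda_2$ and that $W_2$ is a function of $W_1$. As $(Z,G)$ has a density, $W_2=tW_1$ with $t=\alpha_2/\alpha_1=\lambda_2/\lambda_1$. Then $P_1=P_2=tP_1$, and so $t=1$. ∎

### C. Performance bounds

**Theorem III.2 (A universal floor).** *For every link and every $\delta>1$, we have $\rho_{\min}\ge\rho_{\rm LS}/6$.*

**Theorem III.3 (Half-angle law).**

*(a) Uniformly over links,*
$$\liminf_{\delta\to\infty}\ \inf_f\ \big(\theta_{\min}-\tfrac12\theta_{\rm LS}\big)\ge0 .$$

*(b) For every $\theta\in(0,\pi/2)$, there are $\{0,1\}$-valued links $f_\delta$ such that $\theta_{\rm LS}=\theta$ for all large $\delta$ and $\theta_{\min}\to\theta/2$.*

*(c) Every fixed link satisfies $\liminf_{\delta\to\infty}\rho_{\min}\ge1/\sqrt2$. Equality holds for some fixed $\{0,1\}$-valued link.*

*Remark 1 (Meaning of the angle).* Once oriented, an estimate with correlation $\sin\theta$ predicts $\mathrm{sign}(\mathbf a^T\mathbf x_0)$ for a fresh $\mathbf a$ with probability $\frac12+\theta/\pi$. So for large $\delta$, every convex loss keeps half of the advantage that LS has over guessing.

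*Remark 2 (Order of limits).* The infimum over losses is taken at each $\delta$ separately. Part (c) is therefore compatible with the consistency of each fixed loss in [6]. It shows that this consistency need not be uniform over losses.

*Remark 3 (The constant).* Letting $\theta\to0$ in (b) shows that $1/6$ in Theorem III.2 cannot be replaced by anything above $1/2$.

## IV. Special cases

### A. Monotone links

The extremal links in Theorem III.3 are not monotone. This is unavoidable.

**Theorem IV.1.** *As $\delta\to\infty$, $\theta_{\rm LS}-\theta_{\min}\to0$ uniformly over monotone links.*

### B. Signed and probit measurements

Let $f(s)=\Phi(s/\nu)$ with $\nu\ge0$, where $\nu=0$ means noiseless signs. Then $X$ has density $2\varphi(x)\Phi(\omega x)$, with $\omega=\rho/\sqrt{\bar\rho^2+\nu^2}$.

**Theorem IV.2 (The worst estimator).** *For every $\delta>1$, $\rho_{\min}$ is the unique $\rho\in(0,1)$ such that*
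$$\mathrm{Var}\big((X-u)_+\big)+\frac{\mathrm{Cov}\big(Z,(X-u)_+\big)^2}{b^2}=\frac{1-\rho^2}{\delta},\qquad\text{where }\ \mathbb P(X>u)=\frac1\delta .\tag{6}$$
*The correlation of the solution of the linear program*
$$\max_{\mathbf x}\ \sum_{i=1}^m y_i\mathbf a_i^T\mathbf x\quad\text{subject to}\quad y_i\mathbf a_i^T\mathbf x\le1\ \text{ for all }i\tag{7}$$
*converges in probability to $\rho_{\min}$.*

*Remark 4.* The losses $1-t+K(t-1)_+$ give the hinge-loss at $K=1$ and LAD at $K=2$. Program (7) is the endpoint $K=\infty$ of the same family.

### C. Corrupted signs

**Theorem IV.3.** *Suppose that each sign is flipped independently with a fixed probability $\varepsilon\in[0,1/2)$. Then*
$$1-\rho_{\min}^2=\frac{1+o(1)}{\log\delta}\qquad(\delta\to\infty).$$

By (4), $1-\rho_{\rm LS}^2$ is of order $1/\delta$. Hence Theorem III.2 has no constant-factor analogue for the error $1-\rho^2$, or for the ratio $\alpha/\mu$ studied in [1].

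## V. Conclusion

Convexity alone guarantees a constant fraction of the LS correlation. For large $\delta$, the exact worst-case price of an arbitrary convex loss is a halving of the angle. The best constant valid at all $\delta$ lies in $[1/6,1/2]$ and is not determined here. For $\varepsilon>0$, we also leave open the shape of the maximizer in (5) at finite $\delta$.

## Appendix: Analysis

### A. Technical tools

*1) Gaussian facts.* Let $(G,G_r)$ be a standard Gaussian pair with correlation $r\in[0,1]$. For Lipschitz $u,v$, the Hermite expansion gives
$$\mathrm{Cov}(u(G),v(G))=\int_0^1\mathbb E[u'(G)v'(G_r)]\,dr.\tag{8}$$
Borell's inequality [10] states that, for $w_1,w_2:\mathbb R\to[0,1]$ with $\mathbb Ew_i(G)\le Q(u_i)$,
$$\mathbb E[w_1(G)w_2(G_r)]\le\mathbb P(G>u_1,\ G_r>u_2).\tag{9}$$

*2) Single crossing.* Put $t_0=1/\sqrt2$.

**Lemma A.1.** *Let $|\zeta|$ be distributed as $|G|$, and let $\Lambda(t)=\log\mathbb Ee^{t\zeta}$. Each of the functions*
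$$\Lambda'(t)-2t\qquad\text{and}\qquad\Lambda'(t)-\tfrac72t-c\quad\big(|c|\le\sqrt{2/\pi}\big)$$
*has exactly one zero. The zero lies in $(-t_0,t_0)$, and the sign changes there from positive to negative.*

*Proof.* The density of $\zeta$ is $2q\varphi$, for some $q$ with $q(s)+q(-s)=1$. Since $-\zeta$ satisfies the same hypothesis, it suffices to prove the estimates below for $t\ge0$.

*Large $t$.* We have
$$\tfrac12\mathbb E[(\zeta-2t)e^{t\zeta}]=\int_0^\infty\varphi(s)\big[q(s)(s-2t)e^{ts}-q(-s)(s+2t)e^{-ts}\big]ds .$$
For $s>2t$, the bracket is at most $(s-2t)e^{ts}$. After a shift by $2t$, this range contributes at most $\int_0^\infty s\varphi(s)e^{-ts}ds$. For $s<2t$, the bracket is at most $(s-2t)e^{-ts}$, and extending this integral to $(0,\infty)$ increases it. The total is therefore at most
$$2\int_0^\infty(s-t)\varphi(s)e^{-ts}ds.$$
Under the probability density proportional to $\varphi(s)e^{-ts}$ on $(0,\infty)$, integration by parts shows that $s(s+t)$ has mean $1$. The mean $\bar s$ thus satisfies $\bar s(\bar s+t)<1$, which forces $\bar s<t$ when $t\ge t_0$.

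Hence $\Lambda'(t)<2t$ for $t\ge t_0$. Since $\frac32t_0>\sqrt{2/\pi}$, both functions are negative there. It remains to show that each has negative derivative at any zero in $[0,t_0]$.

*The first function.* At a zero, $\Lambda''(t)-2$ has the sign of $\mathbb EF(\zeta)$, where $F(s)=(s^2-4t^2-2)e^{ts}$. If $F_o$ is the odd part of $F$, then
$$\mathbb EF(\zeta)=\mathbb EF(G)+\mathbb E[(2q(G)-1)F_o(G)]\le\mathbb EF(G)+\big(\mathbb EF_o(G)^2\big)^{1/2}.$$
With $y=t^2\le1/2$, direct computation gives
$$\mathbb EF(G)=-(1+3y)e^{y/2},\qquad2\,\mathbb EF_o(G)^2=e^{2y}(3+16y)-(3+8y+16y^2).$$
So it suffices to show that
$$e^y(3+16y)-e^{-y}(3+8y+16y^2)<2+12y+18y^2 .$$
On $[0,\frac12]$ we have $e^y\le1+y+0.6y^2$ and $e^{-y}\ge1-y+0.4y^2$. The left side is thus at most $14y+8.6y^2+22.4y^3\le14y+19.8y^2$. The claim follows from $2y+1.8y^2<2$.

*The second function.* The tilted law of $\zeta$ has density proportional to $q(s)\varphi(s-t)$. Pairing $s$ with $-s$ shows that the normalizing constant is at least $Q(t)\ge Q(t_0)>1/5$. Bounding the variance by the second moment about $t$ gives
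$$\Lambda''(t)\le1+5\,\mathbb E(G^2-1)_+=1+10\varphi(1)<\tfrac72.\qquad∎$$

*3) The law of $X$.* Let $p$ be the density of $X$, and let $T(x)=\mathbb E[Z\mid X=x]$. Given $X=x$, the density of $Z$ is proportional to $q(s)\varphi((s-\rho x)/\bar\rho)$. Therefore
$$T(x)=\bar\rho\,\Lambda'(\rho x/\bar\rho),\qquad-\frac{p'(x)}{p(x)}=\frac{x-\rho T(x)}{\bar\rho^2},\tag{10}$$
where $\Lambda$ belongs to the density $2q(\bar\rho s)\varphi(s)$. Lemma A.1 applies to this density, and $T$ is nondecreasing. At $\rho=1/\sqrt2$, the lemma says that $Z+G$ is unimodal for every link.

Since $|Z|$ is half-normal, $p\ge c_R>0$ on $[-R,R]$. This is uniform over links and over $\rho$ bounded away from $1$.

Finally, let $h\in\mathcal H_\rho$ and $C_h=\mathrm{Cov}(Z,h)$. Both $h$ and $\mathrm{id}-h$ are nondecreasing. Together with integration by parts in $G$, this gives
$$0\le C_h\le\rho(1-b^2),\qquad\mathrm{Cov}(X,h)=\rho C_h+\kappa\bar\rho^2.\tag{11}$$
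If (3) holds, then also $\mathbb Eh=-C_h/b\le0$ and $\mathbb E[Xh]=\kappa\bar\rho^2$.

### B. Proof of Theorem III.2

Let $(\rho,h)$ satisfy (3). We may assume $\rho<1/6$. Put $k=\mathrm{id}-h$. Then $\mathbb E[hk]=0$, so
$$b^2\,\mathrm{Cov}(h,k)=C_h(\rho b^2+C_h).\tag{12}$$

*The left side.* The conditional means of $h$ and $k$ given $Z$ are nondecreasing in $Z$. Hence $\mathrm{Cov}(h,k)\ge\mathbb E\,\mathrm{Cov}(h,k\mid Z)$.

Any $[0,1]$-valued $w$ with Gaussian mean $\bar w$ satisfies $\mathbb E[w(G)(1-w(G_r))]\ge(1-r)\bar w(1-\bar w)$. With $A=\mathbb E[h'(X)\mid Z]$, identity (8) yields
$$\mathrm{Cov}(h,k)\ge\tfrac12\bar\rho^2\,\mathbb E[A(1-A)]=\tfrac12\bar\rho^2\big(\kappa(1-\kappa)-\mathrm{Var}A\big).$$
By Cauchy–Schwarz, $\mathrm{Var}A\le\kappa(1-\kappa)\,\mathbb E\chi^2(P_{X|Z}\|P_X)$. Let $Z'$ be an independent copy of $Z$. Convexity of $\chi^2$ in its second argument and $(Z-Z')^2\le2Z^2+2Z'^2$ give
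$$\mathbb E\chi^2(P_{X|Z}\|P_X)\le\mathbb Ee^{\rho^2(Z-Z')^2/\bar\rho^2}-1\le(1-4/35)^{-1}-1=4/31 .$$
Consequently $\mathrm{Cov}(h,k)\ge0.42\,\kappa(1-\kappa)$.

*The right side.* The function
$$\Delta(x)=T(x)-\tfrac72\rho x-b(1-\tfrac72\rho^2)$$
has $\mathbb E\Delta(X)=0$. Apply Lemma A.1 with $c=b(1-\frac72\rho^2)/\bar\rho\in[0,b]$. It shows that $\Delta$ changes sign once, from positive to negative, at some $x_*$. Thus $\mathbb E[\Delta h]=\mathbb E[\Delta\cdot(h-h(x_*))]\le0$. By (11),
$$C_h\le\tfrac72\rho(\rho C_h+\kappa\bar\rho^2),\qquad\text{so}\qquad C_h\le3.8\,\rho\kappa.$$

Inserting both estimates and (11) into (12), we obtain
$$0.42(1-\kappa)b^2\le3.8\,\rho^2\min\{b^2+3.8\kappa,\ 1\}.$$
By (4), $\rho_{\rm LS}^2=(1-\kappa)b^2/D$, where $D=b^2(1-2\kappa)+\kappa$. If $\kappa\le1/3$, then $b^2+3.8\kappa\le3.8D$. If $\kappa\ge1/3$, then $D\ge1/3$, because $D$ is affine in $\kappa$ and $1-b^2>1/3$. In both cases the minimum is at most $3.8D$. Hence
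$$\rho^2\ge\frac{0.42}{3.8^2}\,\rho_{\rm LS}^2>\frac{\rho_{\rm LS}^2}{36}.\qquad∎$$

### C. Proof of Theorem III.3

**Part (a).** Suppose that it fails. Then there are links and solutions $(\rho,h)$ of (3), along a sequence $\delta\to\infty$, such that
$$\arcsin\rho\to\theta_1,\qquad\theta_{\rm LS}\to\theta_2,\qquad2\theta_1<\theta_2\le\pi/2.$$
Theorem III.2 gives $\theta_1>0$. So $\rho$ eventually stays in a compact subset of $(0,1/\sqrt2)$.

By Lemma A.1, $\Delta(x)=T(x)-2\rho x$ changes sign once, at a point $x_*$ with $|x_*|\le R_0$. The constant $R_0$ is uniform along the sequence. For $|x|\ge R_0$, (10) gives
$$-\mathrm{sign}(x)\,p'(x)/p(x)\ge(1-2\rho^2)|x|/\bar\rho^2.$$
Integrating, we get a uniform constant $C$ such that
$$\mathbb P(\pm X>x)\le C\,p(\pm x)/x\qquad(x\ge R_0).\tag{13}$$

*Step 1: $h$ is nearly constant.* Fix $R\ge R_0$ and let $w=(h-h(R))_+$. By (13) and $\mathbb Eh'^2\le\kappa$,
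$$\mathbb Ew^2=2\int_R^\infty w(x)h'(x)\,\mathbb P(X>x)\,dx\le\frac{2C}R\,\mathbb E[wh']\le\frac{2C}R\sqrt{\kappa\,\mathbb Ew^2}.$$
The left tail is treated in the same way. On $[-R,R]$, the oscillation of $h$ is at most $\kappa/c_R$. Therefore
$$\|h(X)-h(x_*)\|_{L^2}\le4C\sqrt\kappa/R+\kappa/c_R.$$
As $R$ is arbitrary, this norm is $o(\sqrt\kappa)$. Since $\mathbb Eh^2=\kappa\bar\rho^2$ and $\mathbb Eh\le0$, we conclude that
$$-h(x_*)=(1+o(1))\,\bar\rho\sqrt\kappa.\tag{14}$$

*Step 2: single crossing bounds the constant.* We have
$$\mathbb E[\Delta\cdot(h-h(x_*))]\le0,\qquad\mathbb E[\Delta h]=-2\rho\bar\rho^2\kappa,\qquad\mathbb E\Delta=b(1-2\rho^2).$$
Hence
$$-h(x_*)\le\frac{\kappa\bar\rho}b\cdot\frac{2\rho\bar\rho}{1-2\rho^2}=\frac{\kappa\bar\rho}b\,\tan(2\arcsin\rho).$$
With (14), this gives $\limsup b\sqrt\delta\le\tan2\theta_1$. In particular $b\to0$, and (4) yields $\theta_2\le2\theta_1$, a contradiction.

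**A gap estimate.** The remaining parts use the following observation. Fix $\rho,\beta$ with $\frac12<\rho\beta<1$. Suppose that $q=0$ on $(a_L,L)$ and $q=1$ on $(L,L+1)$, where $a_L=o(L)$ as $L\to\infty$. Put $x=\beta L$.

The weight $q(s)\varphi((s-\rho x)/\bar\rho)$ gives $(L,L+1)$ the mass
$$\exp\{-((1-\rho\beta)^2+o(1))L^2/(2\bar\rho^2)\}.$$
Its integral against $1+|s|$ over $(-\infty,a_L]$ is at most
$$\exp\{-((\rho\beta)^2-o(1))L^2/(2\bar\rho^2)\},$$
which is negligible in comparison. As $T$ is nondecreasing,
$$T(x')\ge T(x)\ge(1-o(1))L\qquad\text{for all }x'\ge x.\tag{15}$$

**Part (b).** Fix $\rho$ with $\theta/2<\arcsin\rho<\pi/4$. As $\beta\downarrow1/(2\rho)$, the ratio $\bar\rho^2/(\beta-\rho)$ tends to $\bar\rho\tan(2\arcsin\rho)$. So we can fix $\beta\in(1/(2\rho),1/\rho)$ with
$$\bar\rho^2/(\beta-\rho)>\bar\rho\tan\theta.$$

On the positive axis, let $q$ be the indicator of $(0,a)\cup(L,\infty)$. Then
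$$b=2\big(\varphi(0)-2\varphi(a)+2\varphi(L)\big).$$
This increases with $a$ and vanishes at a point $a_L\to\sqrt{2\log2}$.

First take $a=a_L$ and $x=\beta L$. By (10) and (15),
$$\frac{\mathbb P(X>x)}{p(x)}\ge\int_0^\infty\exp\Big\{-\frac{(\beta-\rho+o(1))Lv+v^2/2}{\bar\rho^2}\Big\}dv=\frac{(1+o(1))\,\bar\rho^2}{(\beta-\rho)L}.$$
Define $J(x)=\mathrm{Cov}(Z,\mathbf 1\{X>x\})/p(x)$. Since $b=0$ here, $J(x)\ge T(x)\mathbb P(X>x)/p(x)$. We can therefore fix $L$ so large that $J_0:=J(x)>\bar\rho\tan\theta$.

Now let $\delta\to\infty$, and choose $a\downarrow a_L$ so that $\theta_{\rm LS}=\theta$. Then $b\sqrt\delta\to\tan\theta$. Let $h'$ be the indicator of the interval that starts at $x$ and has probability $\kappa$ under $X$. This interval shrinks to $x$, and $J$ is jointly continuous in $a$ and its argument. Thus $C_h=\int h'Jp=(J_0+o(1))\kappa$, and
$$\frac{\Psi_\rho(h)}\kappa\ge\frac{(J_0+o(1))^2}{b^2\delta}\longrightarrow\frac{J_0^2}{\tan^2\theta}>\bar\rho^2 .$$
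Theorem III.1 gives $\rho_{\min}\le\rho$ for all large $\delta$. A diagonal choice with $\rho\downarrow\sin(\theta/2)$, together with (a), proves (b).

**Part (c).** For a fixed link, $\theta_{\rm LS}\to\pi/2$, so the inequality follows from (a).

For equality, let $q$ on the positive axis be the indicator of
$$(0,2)\cup\bigcup_{j\ge3}(j!,\ j!+1).$$
Then $b\ge2(\varphi(0)-2\varphi(2))>0$. Fix $\rho>1/\sqrt2$ and $\beta\in(1/(2\rho),\rho)$, and put $x=\beta\,j!$. By (10) and (15), $p$ is increasing on $[x,x+3]$ for large $j$.

Take $h'=\mathbf 1_{[x,x+1]}$ and $\kappa=\mathbb P(x<X<x+1)$, which tends to zero. For large $j$,
$$\mathrm{Var}(h)\ge\mathbb P(X<x)\,\mathbb P(X>x+1)\ge\tfrac12\cdot2\kappa>\kappa\bar\rho^2 .$$
So $\rho_{\min}\le\rho$ along a sequence $\delta\to\infty$. ∎

### D. Proof of Theorem IV.1

Suppose that the claim fails. As in Appendix C, we obtain solutions of (3) with $\arcsin\rho\to\theta_1$ and $\theta_{\rm LS}\to\theta_2$, where now $0<\theta_1<\theta_2\le\pi/2$.

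Here $p=2\varphi\bar q$, with $\bar q(x)=\mathbb Eq(\rho x+\bar\rho G)$. The function $\bar q$ is nondecreasing, equals $1/2$ at zero, and has a uniformly bounded derivative. Thus (13) holds with $C=2$, and (14) holds with $x_*=0$.

By (10),
$$\Delta(x):=T(x)-\rho x=\bar\rho^2\bar q'(x)/(\rho\bar q(x)).$$
This is nonnegative, and it is at most a uniform constant $C'$ for $x\ge0$. Also $\mathbb E\Delta=b\bar\rho^2$ and $\mathbb E[\Delta h]=-\rho\bar\rho^2\kappa$. For every $R>0$, it follows that
$$-h(0)\,b\bar\rho^2-\rho\bar\rho^2\kappa=\mathbb E[\Delta\cdot(h-h(0))]\le\frac{b\kappa}{c_R}+C'\,\mathbb E(h-h(R))_+\le\frac{b\kappa}{c_R}+\frac{2C'\kappa}R .$$
Insert (14), let $\delta\to\infty$, and then let $R\to\infty$. This gives $\limsup b\sqrt\delta\le\tan\theta_1$. By (4), $\theta_2\le\theta_1$, a contradiction. ∎

### E. Proof of Theorem IV.2

Let $F$ be the distribution function of $X$, and let $\Theta=F^{-1}\circ\Phi$. Then $\Theta(G)$ has the law of $X$.

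*1) Convexity.* The function $\varphi/\Phi$ is convex [11], so $(\log p)'''\ge0$. By (10), $T$ is convex.

The map $\Theta$ is convex too, by a standard sign-change argument for the convex transform order of [12]. Otherwise, $\Theta^{-1}-l$ takes the signs $+,-,+$ at three increasing points, for some increasing affine $l$. Let $N=\Phi\circ l$. Then $F-N$ takes the same signs and vanishes at $\pm\infty$. So $\log(p/N')$ takes the signs $+,-,+,-$ at four increasing points. Its third divided difference there is negative, which contradicts $(\log p)'''\ge0$.

Convexity and $\mathbb P(X>x)\le2Q(x)$ also give $\Theta'\le1$.

*2) The maximizer.* For $h\in\mathcal H_\rho$, write
$$(h\circ\Theta)'=\int_0^\infty w_t\,dt,\qquad w_t=(h'\circ\Theta)\,\mathbf 1\{\Theta'>t\}.$$
Each $w_t$ is $[0,1]$-valued, with Gaussian mean at most $\min\{\kappa,\mathbb P(\Theta'(G)>t)\}$. For $h=(x-u)_+$, it is the indicator of a right half-line of exactly this measure.

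The function $(T\circ\Theta)'$ is nonnegative and nondecreasing, so it is also a mixture of indicators of right half-lines. By (8) and (9), $h=(x-u)_+$ maximizes both $\mathrm{Var}(h)$ and $C_h=\mathrm{Cov}(T,h)\ge0$.

The left side of (6) is therefore $M(\rho)$. It is continuous in $\rho$, so Theorems III.1 and III.2 prove the first assertion.

*3) The linear program.* Let $\rho=\rho_{\min}$. Then $h=(x-u)_+-d$ solves (3), where $d=\mathbb E[Z(X-u)_+]/b>0$. Put
$$c=u+d,\qquad k(x)=x-h(x)=\min\{x+d,c\},\qquad v_*=\mathbb Ek=\rho b-\mathbb Eh>0.$$
The identity $\mathbb E[hk]=0$ reads $c\,\mathbb E(X-u)_+=dv_*$. Thus $c>0$, and by rescaling we may replace the bound $1$ in (7) by $c$.

Take $\mathbf x_0=\mathbf e_1$, and write $\mathbf x=(\mu,\tilde{\mathbf x})$ and $\alpha=\|\tilde{\mathbf x}\|_2$. The vector of margins is $\mathbf v=\mu\mathbf z+\Gamma\tilde{\mathbf x}$. Here $\mathbf z$ has IID entries distributed as $Z$, and $\Gamma$ is an independent standard Gaussian matrix.

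For a compact set $\mathcal D$, let $\mathrm{PO}(\mathcal D)$ be the maximum of the average entry $\bar v$ of $\mathbf v$, subject to $\mathbf v\le c$ and $(\mu,\alpha)\in\mathcal D$. Define $\mathrm{AO}(\mathcal D)$ by replacing the constraint $\mathbf v=\mu\mathbf z+\Gamma\tilde{\mathbf x}$ with
$$\|\mathbf v-\mu\mathbf z-\alpha\mathbf g\|_2\le\alpha\|\mathbf g'\|_2,$$
where $\mathbf g\in\mathbb R^m$ and $\mathbf g'\in\mathbb R^{n-1}$ are independent standard Gaussian vectors. The convex Gaussian min-max theorem [13, Thm. 6.1] gives
$$\mathbb P(\mathrm{PO}>t)\le2\,\mathbb P(\mathrm{AO}\ge t),\qquad\mathbb P(\mathrm{PO}<t)\le2\,\mathbb P(\mathrm{AO}\le t).\tag{16}$$
The first inequality holds for every compact $\mathcal D$. The second holds for $\mathcal D_0=[-2,2]\times[0,2]$, where the problem is convex. To apply the theorem, condition on $\mathbf z$ and restrict $\mathbf v$ and the Lagrange multiplier to balls. Then let the radius for the multiplier, followed by that for $\mathbf v$, tend to infinity. Both limits are monotone.

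We analyze the AO on $\mathcal D_0$, with inner products and squared norms divided by $m$. All $o(1)$ terms are in probability and uniform over feasible points. Put
$$\mathbf X=\rho\mathbf z+\bar\rho\mathbf g,\qquad\boldsymbol\psi=h(\mathbf X),\qquad\mathbf r=\mathbf v-\mu\mathbf z-\alpha\mathbf g.$$
Feasibility gives $\|\mathbf r\|^2\le\alpha^2\kappa+o(1)$. By (3) and the law of large numbers,
$$\langle\boldsymbol\psi,\mathbf v\rangle=\alpha\bar\rho\kappa+\langle\boldsymbol\psi,\mathbf r\rangle+o(1)\ge-o(1),$$
$$\|\mathbf r+\alpha\boldsymbol\psi/\bar\rho\|^2\le(2\alpha/\bar\rho)\langle\boldsymbol\psi,\mathbf v\rangle+o(1),$$
$$d(v_*-\bar v)=\langle\boldsymbol\psi,\mathbf v\rangle+\langle(\mathbf X-u)_+,\,|c-\mathbf v|\rangle+o(1).$$

Suppose that $\bar v\ge v_*-\eta$. Both inner products in the last line are then $O(\eta)+o(1)$. By the middle line, $\mathbf v$ is within $O(\sqrt\eta)+o(1)$ of $(\mu-\alpha\rho/\bar\rho)\mathbf z+(\alpha/\bar\rho)k(\mathbf X)$. Since $k=c$ on $(u,\infty)$,
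$$\mathbb E\Big[(X-u)_+\,\big|(\mu-\alpha\rho/\bar\rho)Z+(\alpha/\bar\rho-1)c\big|\Big]\le O(\sqrt\eta)+o(1).$$
The left side is a norm of the two coefficients. Hence $(\mu,\alpha)$ is within $O(\sqrt\eta)+o(1)$ of $(\rho,\bar\rho)$.

Conversely, $(\rho,\bar\rho,k(\mathbf X))$ violates the AO constraint by at most $o(1)$, and its value is $v_*+o(1)$. The point $(0,\alpha,\min\{\alpha\mathbf g,c\})$ satisfies that constraint with slack for small fixed $\alpha>0$. Mixing the two shows that $\mathrm{AO}(\mathcal D_0)\ge v_*-o(1)$.

Apply the second inequality in (16) to $\mathcal D_0$, and the first to $\mathcal D_0$ with an open neighborhood of $(\rho,\bar\rho)$ removed. All maximizers of the restricted program then satisfy $(\mu,\alpha)\to(\rho,\bar\rho)$ in probability. The restriction is inactive at these points, so by convexity they are exactly the maximizers of the unrestricted program. ∎

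### F. Proof of Theorem IV.3

By (4) and Theorem III.2, $\rho_{\min}>1/7$ for large $\delta$. Standard Gaussian tail estimates give
$$V_\kappa:=\mathrm{Var}\big((G-Q^{-1}(\kappa))_+\big)=(1+o(1))\,\kappa/\log\delta .$$
By Theorem III.1, it suffices to show that $M(\rho)/V_\kappa\to1$ uniformly in $\rho\in[1/7,1)$.

Here $p=2\varphi\bar q$, with $\bar q(x)=\varepsilon+(1-2\varepsilon)\Phi(\rho x/\bar\rho)$. With $\Theta$ as in Appendix E and $x=\Theta(g)$,
$$\Theta'(g)=\frac{\varphi(g)}{p(x)}=\frac{\mathbb P(X>x)}{p(x)}\cdot\frac{\varphi(g)}{Q(g)} .$$
As $g\to\infty$, we have $\bar q(x)\to1-\varepsilon$ and $x/g\to1$. Hence $\Theta'(g)\to1$, uniformly in $\rho$. If $\varepsilon>0$, the same holds as $g\to-\infty$, and $p\ge2\varepsilon\varphi$ bounds $\Theta'$ on compact sets. If $\varepsilon=0$, then $\Theta'\le1$ by Appendix E.

So, given $\eta>0$, every sufficiently large $R$ satisfies
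$$\Theta'\le C\ \text{ on }\mathbb R,\qquad\Theta'\le1+\eta\ \text{ outside }[-R,R],\qquad\Theta'\ge1-\eta\ \text{ on }(R,\infty).$$
Taking $h=(x-u)_+$ in (8) gives $M(\rho)\ge(1-\eta)^2V_\kappa$ for small $\kappa$.

For the upper bound, let $h\in\mathcal H_\rho$ and write $h\circ\Theta=H_1+H_2$. Here $H_2$ vanishes on $[-R,R]$, and $H_1$ is constant on each side of this interval. We view both as functions of the standard normal variable $\Theta^{-1}(X)$.

The oscillation of $H_1$ is at most $C\kappa/\varphi(R)=o(\sqrt{V_\kappa})$. By (8) and (9), $\mathrm{Var}(H_2)\le(1+\eta)^2V_\kappa$. Since $H_2$ vanishes outside an event of probability $2Q(R)$, Cauchy–Schwarz gives
$$(\mathbb EH_2)^2\le2Q(R)\,\mathbb EH_2^2,\qquad\mathrm{Cov}(Z,H_2)^2\le\sqrt{2Q(R)\,\mathbb E(Z-b)^4}\ \mathbb EH_2^2 .$$
For large $R$, it follows that
$$\mathrm{Var}(H_2)+\mathrm{Cov}(Z,H_2)^2/b^2\le(1+\eta)^3V_\kappa.$$
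As $\sqrt{\Psi_\rho}$ is a seminorm, $M(\rho)\le((1+\eta)^3+o(1))V_\kappa$. Letting $\eta\downarrow0$ completes the proof. ∎
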